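# A Randomized Conjugate Direction Method that Halves the Barrier Parameter in $O(m^{1/3}\log m)$ Cycles

Claude

*Autonomous unpublished manuscript*

We ask whether one cycle of line searches along conjugate directions can achieve more than one Newton step. For a linear program or a monotone complementarity problem with $m$ inequalities, we apply such a cycle to a self-regular primal-dual potential function. The directions form a uniformly random basis, orthonormal in the primal-dual metric and fixed when the cycle begins. From a strictly feasible point in a specified neighborhood of the central trajectory, an expected $O(m^{1/3}\log m)$ cycles halve or double the barrier parameter. The classical bound for Newton steps is $O(\sqrt m)$. Up to logarithmic factors, a cycle lowers a potential value $\Delta\ge1$ in this neighborhood by $\Delta^{2/3}$ with high probability, and this exponent is best possible for the method. A Newton step with line search, or a cycle along a badly chosen basis, may lower it by only $\Delta^{1/2}$. The bounds count cycles, and we claim no new bound on arithmetic operations.

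*Keywords:* Linear programming; Analytic center; Interior-point method; Conjugate direction method; Linear complementarity

*AMS Subject Classification Numbers:* 90C05, 90C33, 90C51

## 1. INTRODUCTION

Let $P=\{x\in\mathbb R^n: Ax\ge b\}$, where $A$ is an $m\times n$ matrix of rank $n$. If $P$ is bounded and has interior points, its analytic center $\omega$ is the minimizer of $F(x)=-\sum_i\log(Ax-b)_i$. Distances to $\omega$ are measured by $\|h\|_\omega=\sqrt{h^T\nabla^2F(\omega)h}$. Kojima, Megiddo and Mizuno proved that a cycle of line searches converges locally much as Newton's method does.

**THEOREM 1.1** (Theorem 1.2 of [5]) *Let $\epsilon=\|v-\omega\|_\omega\le1/6$. Starting from $v$, minimize $F$ successively along $n$ $\nabla^2F(v)$-orthonormal directions. The resulting point $y$ satisfies $\|y-\omega\|_\omega\le23\sqrt n\,\epsilon^2$.*

They observed that the cycle can therefore replace Newton's method in Renegar's algorithm [10], but they found the replacement unattractive. A local estimate of this kind, whatever its constant, only supports relative changes of order $1/\sqrt m$ in the path parameter.

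A cycle, however, consults the true potential at every line search, while the Newton direction is computed from the derivatives at one point. This suggests the opposite question. *Can a cycle along conjugate directions fixed in advance go substantially farther than a Newton step, so that fewer than $\sqrt m$ cycles suffice?* We show that it can, if the cycle is run in the primal-dual space and its basis is chosen at random.

For the linear program of minimizing $c^Tx$ over $P$, the pairs of slacks and multipliers lie in the $m$-dimensional affine space
$$\mathcal A=\{(s,z): s=Ax-b\ \text{for some }x,\ A^Tz=c\}. \tag{1}$$
More generally, let $\mathcal A\subset\mathbb R^m\times\mathbb R^m$ be any $m$-dimensional affine space whose direction space $E$ is *monotone*:
$$\xi^T\eta\ge0\quad\text{for every }(\xi,\eta)\in E. \tag{2}$$
This includes convex quadratic programs and monotone linear complementarity problems. In case (1), equality holds in (2). Let $\mathcal A_+$ denote the set of strictly positive points of $\mathcal A$.

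We assume throughout that $m\ge8$, and put $q=\lceil\log_2m\rceil\ge3$. For $\mu>0$ and $y=(s,z)\in\mathcal A_+$, define
$$\Psi_\mu(y)=\sum_{i=1}^m\psi\Big(\frac{s_iz_i}{\mu}\Big),\qquad \psi(w)=w-1+\frac{w^{-q}-1}{q}.$$
This is one of the self-regular potentials of Peng, Roos and Terlaky [9]. It vanishes only at the point of the central trajectory where all $s_iz_i=\mu$.

At $v=(s^0,z^0)\in\mathcal A_+$ we use the primal-dual metric of [6],
$$\|(\xi,\eta)\|_v^2=\sum_{i=1}^m\Big(\frac{z_i^0}{s_i^0}\xi_i^2+\frac{s_i^0}{z_i^0}\eta_i^2\Big).$$
On the central trajectory this is a multiple of the Hessian form of the logarithmic barrier $-\sum_i\log s_iz_i$.

**Randomized Conjugate Direction Method (One Cycle)**

*Step 0:* Draw a $\|\cdot\|_v$-orthonormal basis $d^1,\dots,d^m$ of $E$ from the uniform (Haar) distribution. Put $y^0=v$.

*Step 1:* For $k=1,\dots,m$ in turn, let $y^k=y^{k-1}+\nu_kd^k$ minimize $\Psi_\mu$ on the line through $y^{k-1}$ with direction $d^k$.

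*Step 2:* Return $y^m$.

The main theorem estimates the progress made by one cycle.

**THEOREM 1.2** *There are absolute constants $\gamma,\kappa>0$ with the following property. If $v\in\mathcal A_+$ and $\Delta=\Psi_\mu(v)\le\gamma m/q$, then, with probability at least $1-e^{-\kappa m}$,*
$$\Psi_\mu(y^m)\le\Delta-\kappa\min\Big\{\frac{\Delta}{q},\ \frac{\Delta^{2/3}}{q^{1/3}}\Big\}.$$

Alternating cycles with updates of $\mu$ gives the following bounds.

**THEOREM 1.3**

*(a) Given $v\in\mathcal A_+$ with $\Psi_{\mu_0}(v)\le\gamma m/q$, and $0<\epsilon\le m\mu_0$, a point of $\mathcal A_+$ with $s^Tz\le\epsilon$ is obtained in an expected number*
$$O\big(m^{1/3}\log m\,\log(3m\mu_0/\epsilon)\big)$$
*of cycles.*

*(b) Let $P$ be bounded. Given an interior point $x^0$, a number $\Lambda\ge1$ with $A\omega-b\le\Lambda(Ax^0-b)$, and $0<\epsilon\le1$, a point $x$ with $\|x-\omega\|_\omega\le\epsilon$ is obtained in an expected number*
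$$O\big(m^{1/3}\log m\,\log(m\Lambda/\epsilon)\big)$$
*of cycles.*

The third theorem shows that the advantage over a Newton step is real, that the choice of basis matters, and that the exponent $2/3$ cannot be raised.

**THEOREM 1.4** *There is an absolute constant $C$ such that, whenever $q\le\Delta\le\gamma m/q$, each of the following occurs for some linear program with $m$ inequalities and some $v\in\mathcal A_+$ with $\Psi_1(v)=\Delta$.*

*(a) A Newton step from $v$, with arbitrary and possibly different primal and dual step lengths, lowers $\Psi_1$ by at most $C\sqrt{q\Delta}$. The same bound holds for the cycle along a certain $\|\cdot\|_v$-orthonormal basis.*

*(b) With probability at least $1-3\cdot2^{-m}$, the randomized cycle lowers $\Psi_1$ by at most $Cq^{1/3}\Delta^{2/3}$.*

The classical bound for halving $\mu$ is $O(\sqrt m)$ Newton steps [6,10]. For potentials like $\Psi_\mu$, the large-update method of [9] takes $O(\sqrt m\log m)$ steps. For linear programs, Lee and Sidford [7] replace $\sqrt m$ by $\sqrt n$ up to logarithmic factors. Our count is smaller than theirs when $m\le n^{3/2-\varepsilon}$ for a fixed $\varepsilon>0$. The exponent $1/3$ is known under special structure, namely for unit capacity flows [4] and for M-matrices [11]. Theorem 1.3 needs only (2).

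A different line of work lowers the arithmetic cost. Cohen, Lee and Song [2] do so with randomly sampled short steps. The recent preprint [12] reaches matrix multiplication time with logarithmically many outer iterations, each of which recenters by solving a nonlinear fixed-point equation. We do not improve these running times. Our iteration is one orthogonalization followed by one pass of line searches along predetermined directions, and we know of no earlier bound below $\sqrt m$ for such an iteration.

Two known ideas enter the proof. The progress of a random line search is governed by the trace of the Hessian, as in randomized coordinate descent [8]. A random subspace is far from all sparse vectors, by the net argument of [1]. The main new estimate is Lemma 2.3. It keeps the gradient large, in the metric of the *starting* point, even after some slacks have changed by factors of nearly $m^{1/3}$.

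Section 2 develops the estimates, and Section 3 proves Theorem 1.2. Sections 4 and 5 prove Theorems 1.3 and 1.4.

## 2. BASIC ANALYSIS

### 2.1. Symbols and Notation

Multiply $s_i$ by $\sqrt{z_i^0/(\mu s_i^0)}$ and $z_i$ by $\sqrt{s_i^0/(\mu z_i^0)}$. This preserves (2) and the method, apart from the immaterial common length of the directions. We may therefore assume that $\mu=1$, that $v=(a,a)$ with $a>0$, and that the metric is Euclidean.

We write $\Psi=\Psi_1$ and assume $0<\Delta=\Psi(v)\le\gamma m/q$, where $\gamma\le1/10$ will be fixed in Section 2.4. The letter $C$ denotes absolute constants that may change from line to line. Products and quotients of vectors are componentwise. Let $\Pi$ be the orthogonal projection onto $E$.

The cycle stays in the level set $L=\{y\in\mathcal A_+:\Psi(y)\le\Delta\}$. With a point $y=(s,z)\in L$ we associate
$$w_i=s_iz_i,\qquad u_i=\sqrt{w_i},\qquad f_i=w_i^{-q-1},\qquad \delta_i=(\sqrt{s_i}-\sqrt{z_i})^2=s_i+z_i-2u_i,$$
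$$R=\|y-v\|,\qquad g=\Delta-\Psi(y),\qquad p=\Pi\nabla\Psi(y).$$
Since $\psi'(w_i)=1-f_i$, we have $\nabla\Psi(y)=((1-f)z,\,(1-f)s)$.

For $d=(\xi,\eta)\in E$, put $\alpha=\xi/s$ and $\beta=\eta/z$. The second derivative along $d$ is
$$\partial_d^2\Psi(y)=2\xi^T\eta+\sum_iw_i^{-q}\big\{q(\alpha_i+\beta_i)^2+\alpha_i^2+\beta_i^2\big\}. \tag{3}$$
Thus $\Psi$ is strictly convex on $\mathcal A_+$. By (2),
$$\|\xi-\eta\|\le\|d\|\le\|\xi+\eta\|\quad\text{for every }d=(\xi,\eta)\in E. \tag{4}$$
In particular, $(\xi,\eta)\mapsto\xi+\eta$ is a bijection from $E$ onto $\mathbb R^m$. Since $\delta_i\le|s_i-z_i|$, applying (4) to $y-v$ gives
$$\|\delta\|\le R. \tag{5}$$

Finally, define $\rho>0$ by
$$q^2\rho^2(1+\rho)=\Delta. \tag{6}$$
Treating $\rho\le1$ and $\rho\ge1$ separately, we find
$$q\rho^2\ge\tfrac12\min\{\Delta/q,\ \Delta^{2/3}q^{-1/3}\}. \tag{7}$$

### 2.2. Some Properties of the Potential Function

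**LEMMA 2.1** *For every $w=u^2$ with $u>0$,*
$$(u-1)^2\le\psi(w)\le w\psi'(w)^2\qquad\text{and}\qquad\max\{w,w^{-q}\}\le2+2q\psi(w).$$
*Moreover, $\psi''\ge q/5$ on $(0,1+1/q]$, and $\psi(w)\ge1/(10q)$ if $|w-1|\ge1/q$.*

*Proof* The function $k(u)=\psi(u^2)$ has $k(1)=k'(1)=0$ and $k''\ge2$. Hence $(u-1)^2\le k(u)\le k'(u)^2/4=w\psi'(w)^2$.

Next, $w\le2+2(u-1)^2$. Also $w^{-q}=1+q\psi(w)+q(1-w)$, where $q(1-w)\le\log w^{-q}\le w^{-q}/2$. These give the bound on the maximum.

On $(0,1+1/q]$ we have $\psi''(w)=(q+1)w^{-q-2}\ge9(q+1)/(16e)\ge q/5$. Therefore $\psi(1\pm1/q)\ge1/(10q)$, and convexity gives the last claim. ∎

At a point of $L$, the lemma gives $w_i^{-q}\le2+2\gamma m\le2^q$. Consequently
$$w_i\ge\tfrac12,\qquad\sum_iw_i\le3m,\qquad\sum_iw_i^{-q}\le3m\qquad\text{on }L. \tag{8}$$
In particular, $a_i\ge1/\sqrt2$.

For a tolerance $\theta\in(0,1/2]$, call an index $i$ *regular at $y$* if
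$$|w_i-1|\le1/q,\qquad|s_i-1|\le\theta,\qquad|z_i-1|\le\theta.$$

**LEMMA 2.2** *The set $L$ is compact. If $\gamma$ is sufficiently small, depending only on $\theta$, then at each point of $L$ at most $m/32$ indices are irregular.*

*Proof* By (2),
$$0\le\sum_i(s_i-a_i)(z_i-a_i)=\sum_i(u_i-a_i)^2-\sum_ia_i\delta_i.$$
By Lemma 2.1, $\sum_i(u_i-a_i)^2\le2\Psi(y)+2\Psi(v)\le4\Delta$. Hence $\sum_ia_i\delta_i\le4\Delta$. Together with (8), this proves compactness.

It also gives $\sum_i(\psi(w_i)+a_i\delta_i)\le5\gamma m/q$. So all but at most $m/32$ indices satisfy
$$\psi(w_i)+a_i\delta_i\le160\gamma/q.$$
If $160\gamma<1/10$, such an index has $|w_i-1|\le1/q$, $(u_i-1)^2\le160\gamma$ and $\delta_i\le160\gamma$. The numbers $\sqrt{s_i}$ and $\sqrt{z_i}$ have product $u_i$ and differ by $\sqrt{\delta_i}$. Both therefore tend to 1 uniformly as $\gamma\to0$. ∎

### 2.3. The Gradient Away from the Starting Point

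The next lemma holds at any distance $R$ from $v$.

**LEMMA 2.3** *Let $y\in L$ and $J=\sum_if_i\delta_i$. Then*
$$J\le2(g+R\|p\|), \tag{9}$$
$$\Psi(y)\le4(1+R)\|p\|^2+(2R+4g)\|p\|. \tag{10}$$

*Proof* Let $B(y)=\sum_iw_i^{-q}/q$. The function $\Psi-B$ equals $s^Tz$ up to a constant, so it is convex on $\mathcal A_+$. Since $v-y\in E$,
$$\begin{aligned}
g+R\|p\|&\ge\Psi(v)-\Psi(y)-\nabla\Psi(y)^T(v-y)\\
&\ge B(v)-B(y)-\nabla B(y)^T(v-y)\\
&=\sum_i\Big[\frac{a_i^{-2q}-u_i^{-2q}}{q}+2u_i^{-2q-1}(a_i-u_i)\Big]+\sum_ia_if_i\delta_i.
\end{aligned}$$
Each bracket is nonnegative because $u^{-2q}/q$ is convex. As $a_i\ge1/2$, this proves (9).

We next check that
$$\xi'^T\eta'\le0\quad\text{for every }(\xi',\eta')\in E^\perp. \tag{11}$$
Put $t=\xi'+\eta'$, and choose $(\xi,\eta)\in E$ with $\xi+\eta=t$. Orthogonality reads $\|t\|^2+(\xi-\eta)^T(\xi'-\eta')=0$. By (4), $\|t\|^2\le\|t\|\,\|\xi'-\eta'\|$. Hence $\|\xi'+\eta'\|\le\|\xi'-\eta'\|$, which is (11).

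Now write $\phi=1-f$, $p=(p',p'')$ and $\Gamma=\sum_i\phi_i^2w_i$. The vector $(\phi z-p',\ \phi s-p'')$ lies in $E^\perp$, and $p'^Tp''\ge0$. Therefore
$$\begin{aligned}
\Gamma&\le p'^T(\phi s)+p''^T(\phi z)&&\text{(by (11))}\\
&\le\|p\|\,\|\phi(s+z)\|&&\text{(since }s,z>0)\\
&\le\|p\|\big(2\sqrt\Gamma+\|\delta\|+\|f\delta\|\big)&&\text{(since }s+z=2u+\delta)\\
&\le\tfrac12\Gamma+2\|p\|^2+\|p\|(R+J)&&\text{(by (5))}.
\end{aligned}$$
Thus $\Gamma\le4\|p\|^2+2\|p\|(R+J)$. Lemma 2.1 gives $\Psi(y)\le\Gamma$, and (9) then yields (10). ∎

**COROLLARY 2.4** *Suppose that $y\in L$, $R\le\rho$ and $g\le q\rho^2$. Put $\lambda=\|p\|/(q\rho)$. Then*
$$\lambda\ge\frac18\qquad\text{and}\qquad T:=\sum_iw_i^{-q}\big(s_i^{-2}+z_i^{-2}\big)\le400\lambda m.$$

*Proof* By (6), $g\le\Delta/q\le\Delta/3$, and the right side of (10) is at most $4(\lambda^2+\lambda)\Delta$. Hence $\lambda^2+\lambda\ge1/6$, so $\lambda\ge1/8$.

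Since $s_i^2+z_i^2\le8w_i+2\delta_i^2$, relations (5) and (8) give
$$T\le8\sum_iw_i^{-q-1}+2\sum_if_i\delta_i^2/w_i\le48m+4RJ.$$
By (9) and (6),
$$RJ\le2(1+\lambda)q\rho^3\le2(1+\lambda)\Delta/q\le(1+\lambda)m/4.$$
Thus $T\le(49+\lambda)m\le400\lambda m$. ∎

### 2.4. Used and Unused Directions

Each direction is used only once. We must therefore show that the gradient does not become concentrated in the span of the directions already used.

Let $K=\lfloor m/2\rfloor$. Let $Q_k$ be the orthogonal projection onto $E_k=\operatorname{span}\{d^{k+1},\dots,d^m\}$. For an index set $S$, let $\mathbb R^S$ be the space of vectors supported on $S$. Define
$$W_S=\mathbb R\,\Pi\nabla\Psi(v)+\Pi(\mathbb R^S\times\mathbb R^S)+\{(\xi,\eta)\in E:\xi+\eta\in\mathbb R^S\}.$$
This subspace of $E$ is not random, and its dimension is at most $3|S|+1$. Let $G_k$ be the event that
$$\|Q_kh\|\ge\tau\|h\|\quad\text{whenever }h\in W_S\text{ and }|S|\le m/16.$$
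The event $G_k$ is determined by $d^1,\dots,d^k$, and $G_K$ implies $G_k$ for $k\le K$.

**LEMMA 2.5** *There is an absolute constant $\tau\in(0,1/5]$ for which $\Pr(G_K)\ge1-2^{-m}$.*

*Proof* We use Lemma 2.2(a) of [3], in a slightly weakened form. If $h$ is a unit vector in an $m$-dimensional Euclidean space, $Q$ projects onto a uniformly random subspace of dimension $j<m$, and $0<t<1$, then
$$\Pr\big(\|Qh\|^2\le tj/m\big)\le(et)^{j/2}.$$
Taking $j=m-K\ge m/2$ and $t=8\tau^2$, we get $\Pr(\|Q_Kh\|\le2\tau)\le(5\tau)^{m/2}$.

There are at most $2^m$ sets $S$, and $\dim W_S\le3m/16+1\le3m/8$. The unit sphere of each $W_S$ has a $\tau$-net with at most $(3/\tau)^{3m/8}$ points. If $\|Q_Kh\|>2\tau$ at all points of these nets, then $G_K$ holds. So the probability of failure is at most
$$\big(2\cdot3^{3/8}\,5^{1/2}\,\tau^{1/8}\big)^m,$$
which is at most $2^{-m}$ for small $\tau$. ∎

We now fix this $\tau$, put $\theta=\tau/12$, and fix $\gamma$ as in Lemma 2.2.

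**LEMMA 2.6** *Let $\kappa_1=\tau^2/96$. If $G_K$ holds, then $\partial_{d^k}^2\Psi(y)\ge2\kappa_1q$ for all $y\in L$ and $k\le K$.*

*Proof* Write $d=d^k=(\xi,\eta)$, and let $S$ be the set of indices irregular at $y$. Let $h$ be the element of $E$ whose two parts sum to $(\xi+\eta)_S$, the restriction of $\xi+\eta$ to $S$. Then $h\in W_S$.

Put $\chi=\|(\xi+\eta)_{S^c}\|$. By (4) and $Q_Kd=0$,
$$\chi\ge\|d-h\|\ge\|Q_Kh\|\ge\tau\|h\|\ge\tau(1-\chi).$$
Hence $\chi\ge\tau/2$.

For $i\notin S$, both $1/s_i$ and $1/z_i$ are within $2\theta$ of 1. Therefore
$$\|(\alpha+\beta)_{S^c}\|\ge\chi-3\theta\ge\tau/4.$$
These indices also have $w_i^{-q}\ge1/3$. Now (3) gives $\partial_d^2\Psi(y)\ge q\tau^2/48$. ∎

Write $g_k$ and $R_k$ for the values of $g$ and $R$ at $y^k$. On $G_K$, Taylor's theorem at the line minimizer shows that step $j\le K$ lowers $\Psi$ by at least $\kappa_1q\nu_j^2$. Orthonormality gives $R_k^2=\sum_{j\le k}\nu_j^2$. Thus
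$$g_k\ge\kappa_1qR_k^2\qquad(k\le K)\quad\text{on }G_K. \tag{12}$$

**LEMMA 2.7** *There is an absolute constant $\kappa_2\in(0,1]$ with the following property. If $G_k$ holds, $y\in L$, $R\le\kappa_2\rho$ and $g\le q\rho^2$, then $\|Q_kp\|\ge\tau\|p\|/2$.*

*Proof* Let $S$ consist of the indices that are irregular at $y$ or at $v$. Then $|S|\le m/16$.

On $[1-1/q,1+1/q]$ we have $|\psi'|\le C$ and $\psi''\le Cq$. For $i\notin S$ we also have $|w_i-a_i^2|\le2(|s_i-a_i|+|z_i-a_i|)$. Hence the part of $\nabla\Psi(y)-\nabla\Psi(v)$ with indices outside $S$ has norm at most $C_1qR$, for an absolute constant $C_1\ge1$.

It follows that $p=h+r$ with $h\in W_S$ and $\|r\|\le C_1qR$. By Corollary 2.4, $\|r\|\le8C_1\kappa_2\|p\|$. Therefore
$$\|Q_kp\|\ge\tau\|h\|-\|r\|\ge\tau\|p\|-2\|r\|\ge(\tau-16C_1\kappa_2)\|p\|.$$
Take $\kappa_2=\tau/(32C_1)$. ∎

### 2.5. A Single Line Search

**LEMMA 2.8** *There is an absolute constant $\kappa_3>0$ with the following property. Let $y$ satisfy the assumptions of Corollary 2.4. Let $E'\subset E$ be a subspace of dimension $j\ge m/2$ onto which $p$ has a projection of norm at least $\tau\|p\|/2$. Let $d$ be uniform on the unit sphere of $E'$. Then, with probability at least $1/8$, the line search from $y$ along $d$ lowers $\Psi$ by at least $\kappa_3q\rho^2/m$.*

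*Proof* If a vector $h$ has projection $h'$ onto $E'$, then
$$\mathbb E(h^Td)^2=\|h'\|^2/j,\qquad\mathbb E(h^Td)^4\le3\|h'\|^4/j^2.$$
By the Paley–Zygmund inequality, with probability at least $3/16$,
$$|p^Td|\ge\frac{\tau\lambda q\rho}{4\sqrt m}. \tag{13}$$

Put $H=\sum_iw_i^{-q}(\alpha_i^2+\beta_i^2)$. Applying the moment formulas to the coordinate vectors gives $\mathbb EH\le2T/m\le800\lambda$ and $\mathbb E\|d\|_4^4\le24/m$. By Markov's inequality, each of these two quantities exceeds 32 times its bound with probability at most $1/32$. So, with probability at least $1/8$, we have (13) together with
$$H\le C\lambda,\qquad\|d\|_\infty\le Cm^{-1/4}. \tag{14}$$

Assume (13) and (14), and choose the sign of $d$ so that $p^Td<0$. Consider the trial step $t=\zeta\rho/\sqrt m$, where $\zeta$ is a small absolute constant. By (5) and (8),
$$\max\{1/s_i,1/z_i\}\le(2u_i+\delta_i)/w_i\le3(1+\rho).$$
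By (6), $q\rho\sqrt{1+\rho}\le\sqrt m$ and $\sqrt{1+\rho}\le2m^{1/6}$. Hence, if $\zeta$ is small enough,
$$qt\max\{|\alpha_i|,|\beta_i|\}\le C\zeta\,q\rho(1+\rho)\,m^{-3/4}\le C\zeta m^{-1/12}\le\tfrac12.$$

On the segment from $y$ to $y+td$, each coordinate therefore changes by a factor between $1-1/(2q)$ and $1+1/(2q)$. So the segment lies in $\mathcal A_+$, and $w_i^{-q}$, $s_i^{-2}$ and $z_i^{-2}$ grow on it by at most a factor of 3. By (3), (14) and $\lambda\ge1/8$,
$$\partial_d^2\Psi\le1+CqH\le C_2q\lambda$$
on the segment, with $C_2$ an absolute constant independent of $\zeta$.

Requiring also $\zeta\le\tau/(4C_2)$, we obtain
$$\Psi(y)-\Psi(y+td)\ge\frac{\lambda q\rho^2}{m}\Big(\frac{\tau\zeta}{4}-\frac{C_2\zeta^2}{2}\Big)\ge\frac{\tau\zeta}{64}\,\frac{q\rho^2}{m}.$$
The exact line search does at least as well. ∎

## 3. PROOF OF THE MAIN THEOREM

The case $\Delta=0$ is trivial, so we use the notation of Section 2. Call a time $k\in\{0,\dots,K-1\}$ *live* if
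$$G_k\text{ holds},\qquad R_k\le\kappa_2\rho,\qquad g_k\le q\rho^2.$$
Whether $k$ is live is determined by $d^1,\dots,d^k$. Put $X_k=1$ if $k$ is not live or if $g_{k+1}-g_k\ge\kappa_3q\rho^2/m$. Otherwise put $X_k=0$.

Given $d^1,\dots,d^k$, the direction $d^{k+1}$ is uniform on the unit sphere of $E_k$, and $\dim E_k\ge m/2$. By Lemmas 2.7 and 2.8,
$$\Pr(X_k=1\mid d^1,\dots,d^k)\ge1/8.$$
The Azuma–Hoeffding inequality gives
$$\Pr\Big(\sum_{k<K}X_k<K/16\Big)\le e^{-K/128}.$$

Suppose that $G_K$ holds and that $\sum_{k<K}X_k\ge K/16$. If every time is live, then $K\ge m/3$ gives $g_K\ge\kappa_3q\rho^2/48$. Otherwise some $k<K$ has $g_k>q\rho^2$ or $R_k>\kappa_2\rho$. In the latter case, (12) gives $g_k\ge\kappa_1\kappa_2^2q\rho^2$. Since $g_k$ is nondecreasing in $k$, in all cases
$$g_m\ge\min\{1,\ \kappa_3/48,\ \kappa_1\kappa_2^2\}\,q\rho^2.$$
By (7), this is the asserted decrease.

The exceptional probability is at most $2^{-m}+e^{-K/128}$. This is less than 1 for every $m\ge8$ and decays exponentially in $m$. It is therefore at most $e^{-\kappa m}$ for a sufficiently small absolute $\kappa$. ∎

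## 4. TRACING THE CENTRAL TRAJECTORY

We prove Theorem 1.3. Put $\Delta_0=\gamma m/q$. In this section $w_i=s_iz_i/\mu$, so that (8) holds whenever $\Psi_\mu\le\Delta_0$.

A cycle never increases the potential, and it achieves the decrease of Theorem 1.2 with probability at least $1-e^{-8\kappa}$. Hence a potential value of at most $\Delta\le\Delta_0$ is brought down to at most $\Delta/2$ in an expected number
$$O\big(q+(q\Delta)^{1/3}\big) \tag{15}$$
of cycles. For $\Delta=\Delta_0$ this is $O(m^{1/3})$.

For fixed $y$, and as long as $\Psi_\mu(y)\le\Delta_0$, (8) gives
$$\Big|\frac{\partial\Psi_\mu(y)}{\partial\log\mu}\Big|=\Big|\sum_i(w_i-w_i^{-q})\Big|\le3m.$$
Thus $\Psi_\mu(y)\le\Delta_0/2$ and $|\log(\mu'/\mu)|\le\gamma/(6q)$ imply $\Psi_{\mu'}(y)\le\Delta_0$.

The algorithm repeats two operations. It runs cycles until $\Psi_\mu\le\Delta_0/2$. It then moves $\log\mu$ toward its target by $\gamma/(6q)$, or to the target if that is nearer. Passing from $\mu_0$ to $\mu_1$ in either direction takes an expected number
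$$O\big(m^{1/3}(1+q\,|\log(\mu_1/\mu_0)|)\big) \tag{16}$$
of cycles. In particular, halving or doubling $\mu$ takes $O(m^{1/3}\log m)$ cycles in expectation.

*Proof of (a)* Take $\mu_1=\epsilon/(3m)$. By (8), the final point satisfies $s^Tz\le3m\mu_1=\epsilon$. ∎

*Proof of (b)* Put $s^0=Ax^0-b$, $z^0=1/s^0$ and $c=A^Tz^0$, and use the space (1). Then $\Psi_1(s^0,z^0)=0$. Increase $\mu$ from 1 to $8m\Lambda/\epsilon^2$, and then run cycles until $\Psi_\mu\le(\epsilon/24)^2$. By (15), the last stage takes $O(m^{1/3}+q\log(m/\epsilon))$ cycles in expectation. Together with (16), this gives the stated count.

Let $(s,z)$ be the final point, with $s=Ax-b$. By Lemma 2.1, $\|w-1\|\le3\|u-1\|\le\epsilon/8$. Put
$$s^*=A\omega-b,\qquad r=s/s^*,\qquad D=\|r-1\|=\|x-\omega\|_\omega.$$
We have $A^T(w/s)=c/\mu$ and $A^T(1/s^*)=0$. Subtracting these equations and taking the inner product with $x-\omega$ gives
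$$\sum_i\frac{w_i(r_i-1)^2}{r_i}=\sum_i(r_i-1)(w_i-1)+\frac{c^T(\omega-x)}{\mu}.$$
Here $c^T(\omega-x)=\sum_i(s_i^*-s_i)/s_i^0\le m\Lambda$. Since $w_i\ge1/2$ and $r_i\le1+D$,
$$\frac{D^2}{2(1+D)}\le\frac{D\epsilon}{8}+\frac{\epsilon^2}{8}.$$
If $D>\epsilon$, the left side is greater than $D\epsilon/4$ and the right side is smaller than $D\epsilon/4$. Hence $D\le\epsilon$. ∎

## 5. SHARPNESS

We prove Theorem 1.4. Consider the orthogonal unit vectors
$$\bar e=(1,\dots,1)/\sqrt m,\qquad\hat e=(1,-1,0,\dots,0)/\sqrt2,$$
and put $\ell=\bar e+\sigma\hat e$, where $0<\sigma\le1$.

Since $\Delta\le m/(10q)$, Lemma 2.1 provides $a_0>1$ with $a_0^2\le1+1/q$ and $m\psi(a_0^2)=\Delta$. Put $a=(a_0,\dots,a_0)$. Take the linear program with $n=1$, $A=\ell$, $b=-a$ and $c=\ell^Ta$. The point $v=(a,a)$ lies in $\mathcal A_+$, and $\Psi(v)=\Delta$.

We have $\psi'(a_0^2)\le(q+1)(a_0^2-1)$ and $\psi(a_0^2)\ge q(a_0^2-1)^2/10$. Therefore
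$$\nabla\Psi(v)=N(\bar e,\bar e)\quad\text{with}\quad0<N\le C\sqrt{q\Delta}.$$
Every point of $\mathcal A_+$ has the form $y=(a-t\ell,\ a+\eta)$ with $\ell^T\eta=0$, and $s_1>0$ forces $t<2/\sigma$. By convexity,
$$\Delta-\Psi(y)\le N(t-\bar e^T\eta)\le N\big(2/\sigma+\sigma\,\hat e^T\eta\big). \tag{17}$$

*Proof of (a)* Take $\sigma=1$ and $\ell'=\bar e-\hat e$. By (3), the Hessian of $\Psi$ at $v$, restricted to $E$, is a multiple of the identity. The Newton direction is therefore a positive multiple of $-\Pi(\bar e,\bar e)=-(\ell,\ell')/2$. The usual primal-dual Newton directions, for which $\xi+\eta$ is parallel to $\bar e$, lie on the same line.

For any primal and dual step lengths we thus have $\eta=-t'\ell'$. The condition $z_2>0$ forces $t'<2$. Since $\hat e^T\eta=t'$, (17) bounds the decrease by $4N$.

Now run a cycle with $d^1=(\ell,0)/\sqrt2$ and $d^2=(0,\ell')/\sqrt2$, completed to an orthonormal basis of $E$. After two steps, $\hat e^T\eta<2$ as before. The remaining directions have the form $(0,\eta^k)$ with $\eta^k$ orthogonal to $\ell$ and $\ell'$, so they leave $\hat e^T\eta$ unchanged. Again (17) gives at most $4N$. ∎

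*Proof of (b)* Take $\sigma=(q/\Delta)^{1/6}$. The distribution of the basis is invariant under permutations, and three sets of $K$ indices cover $\{1,\dots,m\}$. By Lemmas 2.5 and 2.6, with probability at least $1-3\cdot2^{-m}$ the curvature bound of Lemma 2.6 holds for all $m$ directions. As in (12), we then have $g_m\ge\kappa_1qR_m^2$.

Since $\hat e^T\eta\le R_m$ at $y^m$, (17) gives
$$g_m\le\frac{2N}{\sigma}+N\sigma\sqrt{\frac{g_m}{\kappa_1q}}.$$
Consequently,
$$g_m\le\frac{4N}{\sigma}+\frac{N^2\sigma^2}{\kappa_1q}\le Cq^{1/3}\Delta^{2/3}.\qquad∎$$

## 6. CONCLUDING REMARKS

The directions of a cycle can be generated with $O(m^3)$ operations, by one orthogonalization and one multiplication by a random orthogonal matrix. This is the classical cost of a dense Newton step when $n$ is proportional to $m$. Afterwards, each evaluation of the potential on a line takes $O(m\log q)$ operations.

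Theorems 1.2 and 1.3 do not require exact line searches. Any step between one half of the exact step and the exact step achieves half of the exact decrease, by convexity, and it still satisfies the Taylor estimate used for (12).

Theorem 1.4 concerns single iterations. It is not a lower bound on the total number of Newton steps or cycles, and an amortized analysis might improve the exponent $1/3$. We also leave open whether $m^{1/3}$ can be replaced by $n^{1/3}$ through a weighted potential as in [7], and whether the same bound holds for cycles of $n$ line searches on the primal logarithmic potential $F$.
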